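# On Learning with Realizable KL-Regularized Targets: Shared Weights, Long Horizons, and Stale Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Critic-free methods such as KL-Regularized Policy Optimization (KLPO) fit a policy to its own mirror descent target, and their theory assumes that this target lies in the model class. For log-linear policies this is the classical condition of compatible function approximation. Known global guarantees ask for more: coverage of an optimal policy, or linear values for policies or rewards other than those being optimized. We prove that realizable targets alone make reinforcement learning sample-efficient, even when one vector of $d$ weights is shared by all $H$ positions of an episode. The learner sees single rollouts with terminal rewards and stochastic tool outputs, at a lag of $K$ rollouts. For arbitrary features, $\widetilde O(\mathrm{poly}(d,H)/\epsilon^2+dK)$ rollouts yield an $\epsilon$-optimal policy. Under a non-resonance condition, which holds for generic features and for every binary vocabulary, the cost falls to $\widetilde O(d^2/\epsilon^2+dK+\mathrm{poly}(d))$, with $H$ only inside logarithms. The first two terms are optimal up to logarithms. The proofs rest on a rigidity theorem: each irreducible factor of the softmax normalizers either contributes nothing to any value or is visited at a rate that is affine in the features. The algorithms are not computationally efficient.

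## 1 Introduction

A language agent uses the same weights at every position of a long episode, receives one reward at the end, and learns from rollouts that arrive late. KLPO (Zhang, 2026) is designed for this regime. It regresses the trainer onto the policy mirror descent (PMD) target of the sampler, without a critic, importance weights, or groups of responses. If the target is realizable, the population regression recovers it. Finite-sample and convergence analysis are left open there.

The basic question is whether realizable targets permit efficient learning at all. The KLPO update does not settle it, because it can wait exponentially long for its first reward (Section 5.3). Analyses of natural policy gradient avoid this problem by assuming coverage. Methods that explore assume more structure, such as linear action values for *every* memoryless policy (Weisz et al., 2023). Their proofs change the policy at one position while holding later positions fixed. With shared weights, such a change leaves the model class, so realizability says nothing about the resulting policy.

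We obtain the missing structure from the algebra of the softmax. Realizability is an identity between rational functions of exponentials, and unique factorization splits it into one constraint for each irreducible factor of the normalizers.

We prove the following results.

- **Rigidity** (Section 3). Every irreducible factor is inert or has a linear visit count. For non-resonant features, it follows that the shared weights can be untied along a hierarchy of depth at most $d$, however long the episodes are.
- **Learning without coverage** (Section 4). Realizable targets imply polynomial sample complexity for every log-linear class.
- **The minimax rate** (Section 5). For non-resonant features and small $\epsilon$, the optimal number of rollouts is $\widetilde\Theta(d^2/\epsilon^2+dK)$. This is the cost of a $d$-dimensional linear bandit plus an additive price for staleness.

## 2 Background

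An episode starts from a random prompt $s_1$. At position $h$ the policy reads the history $s_h$ and emits a token $a_h$. The environment then draws the next history, including any tool output, or ends the episode with a reward $R\in[0,1]$. Episodes have at most $H$ tokens, and each history determines its position. The set of histories and the vocabulary are finite, but their sizes enter no bound.

We write $V^\pi,Q^\pi,A^\pi$ for values and advantages, with $V^\pi=R$ at termination, $J(\pi)$ for the expected reward, and $J^*$ for its maximum over all policies. The model class is

$$\pi_\theta(a\mid s)=\mu(a\mid s)\,e^{\langle\phi(s,a),\theta\rangle}/Z_s(\theta),\qquad\theta\in\mathbb R^d, \tag{1}$$

with a positive base policy $\mu$. The learner knows the set of possible histories, $\mu$, and $\phi$. It does not know the prompt, transition, or reward laws.

**Assumption 1 (Realizable Targets).** For every $\theta$, the PMD target, proportional to $\pi_\theta\, e^{A^{\pi_\theta}/\beta}$, belongs to the class (1).

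Call a policy $\pi$ *compatible* if some vector $w^\pi$ satisfies

$$Q^\pi(s,a)-Q^\pi(s,a')=\langle\phi(s,a)-\phi(s,a'),w^\pi\rangle\quad\text{for all }s,a,a'. \tag{2}$$

Taking logarithms shows that Assumption 1, for any $\beta>0$, says exactly that every $\pi_\theta$ is compatible. We write $w(\theta)=w^{\pi_\theta}$ and $W=\operatorname{span}\{w(\theta)\}$. State values are unrestricted, so no critic need be representable.

**Assumption 2 (Lagged Single Rollouts).** Every rollout starts from a fresh prompt. The policy used for rollout $j$ may depend only on rollouts $1,\dots,j-K-1$.

Both assumptions hold throughout. We may suppose that the feature differences span $\mathbb R^d$.

**Levels.** Let $U^{(h)}$ be the span of the differences $\phi(s,a)-\phi(s,a')$ at positions $h$ and later. List the distinct subspaces as $0=U_0\subsetneq U_1\subsetneq\dots\subsetneq U_L=\mathbb R^d$, so that $L\le\min(d,H)$. The *level* $\lambda(s)$ is the least $k$ such that $U_k$ contains the differences at $s$.

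**Normalization.** Choose a basis in which each $U_k$ is spanned by an initial segment, and write $\gamma\succ0$ if the last nonzero coordinate of $\gamma$ is positive. At each history, subtract the $\prec$-least feature from all features. This leaves (1) unchanged and gives $\phi(s,a)\succeq0$ and $\phi(s,a)\in U_{\lambda(s)}$. By John's theorem, we can choose the inner product so that

$$\|\phi(s,a)\|\le1,\qquad \|w\|\le\sqrt d\,\max_{s,a}|\langle\phi(s,a),w\rangle|\quad\text{for all }w. \tag{3}$$

In particular $\|w^\pi\|\le\sqrt d$. We put $\omega^\pi=(J(\pi),w^\pi)$.

**Rules.** For $u\in\mathbb R^d$, *rule* $u$ is the policy that selects the feature $\phi_s(u)$ maximizing $\langle\phi(s,a),u\rangle$. Ties go to the $\prec$-least feature, and tokens sharing that feature are drawn in proportion to $\mu$. Thus $\phi_s(0)=0$.

**Parameters.** Given $\epsilon,\delta\in(0,1)$, let $m$ be the least positive integer such that

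$$m>2(d+2)\log_2(1+6m^2H^2/\zeta^2),\qquad\text{where }\zeta=\epsilon/(200m^6H). \tag{4}$$

Then $m=O(d\log(2dH/\epsilon))$. Put $\Lambda=\log(8m/\delta)$. Let $\mathcal G\ni0$ be a maximal $\zeta$-separated subset of the ball of radius $4\sqrt d$. A volume bound gives $\log|\mathcal G|\le m$. We often use

$$\|u-b\|\le\zeta\ \Longrightarrow\ \langle\phi_s(u)-\phi(s,a),b\rangle\ge-2\zeta\quad\text{for all }s,a. \tag{5}$$

## 3 The Structure of Realizable Targets

Proofs for this section are in Appendix A.

**Lemma 1 (Triangularity and Rules).**

(a) For $\gamma\in U_k$, one polynomial in the token probabilities at histories of level below $k$ equals $\langle\gamma,w^\pi\rangle$ for every compatible $\pi$.

(b) Every rule $u$ is compatible, with $w^u\in W$.

(c) Some rule $w^*$ is optimal at every history and has $w^*$ as its own vector in (2).

### 3.1 Factoring the Normalizer

Let $\Gamma$ be the additive group generated by the features, and let $\mathcal R$ be the real span of the functions $e^{\langle\gamma,\theta\rangle}$ with exponents $\gamma\in\Gamma$. These functions are linearly independent and $\Gamma\cong\mathbb Z^r$ for some $r$. Hence $\mathcal R$ is a Laurent polynomial ring and has unique factorization. Let $\mathbb F$ be its field of fractions.

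For $q\in\mathcal R$, let $q^{\le k}$ be the sum of the terms whose exponents lie in $U_k$. Normalize each irreducible $p$ so that its $\prec$-least exponent is $0$, with coefficient $1$. Its level $\lambda(p)$ is the least $k$ with $p=p^{\le k}$. Define

$$p_-=p^{\le\lambda(p)-1},\qquad \psi_p=\frac{\nabla p}{p}-\frac{\nabla p_-}{p_-},\qquad n_p(s)=\text{the multiplicity of }p\text{ in }Z_s^{\le\lambda(p)}.$$

An *atom* is an irreducible with $n_p\not\equiv0$. The finite set $\mathcal P$ of atoms does not depend on the environment. An atom is *inert* if $\langle\psi_p(\theta),w(\theta)\rangle=0$ for all $\theta$. Let $\phi_p(u)$ be the exponent of $p$ that rule $u$ selects, minus the exponent of $p_-$ that it selects.

**Lemma 2 (Atomic Decomposition).** For all $s,u,w$,

$$\nabla\log Z_s=\sum_pn_p(s)\psi_p,\qquad \phi_s(u)=\sum_pn_p(s)\phi_p(u),\qquad\sum_pn_p(s)|\langle\phi_p(u),w\rangle|\le2L\|w\|. \tag{6}$$

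If $p$ is inert, then $\langle\phi_p(u),w^u\rangle=0$.

For a function $f$ of the history, let $Gf(s,a)$ be the advantage of token $a$ under rule $0$ when the reward is $\sum_hf(s_h)$. Let $\Phi=\{\langle\phi,b\rangle:b\in W\}$.

**Theorem 3 (Rigidity).** Every atom $p$ is inert or satisfies $Gn_p\in\Phi$.

So the environment can be nonlinear only in how often it visits inert atoms. The learner does not know which atoms these are.

### 3.2 Untying the Weights

Call the features *non-resonant* if, at each history $s$ of positive level, no integer combination of its features is a nonzero vector of $U_{\lambda(s)-1}$. This condition does not involve the environment. It holds in each of these cases:

- the vocabulary is binary, with arbitrary weight sharing;
- the feature differences at each $s$ are drawn from a joint density on $U_{\lambda(s)}$ (almost surely);
- different positions use disjoint blocks of weights.

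A *hybrid* $(u_1,\dots,u_L)$ follows rule $u_k$ at histories of level $k$, and $\mu$ at level $0$.

**Theorem 4 (Untying).** If the features are non-resonant, every hybrid is compatible.

Theorem 4 can fail for resonant features. Take $\mu$ uniform. Let a history of type I offer "lose" and "win", with features $0$ and $e_1$. Let type II also offer "retry", which has feature $e_2$ and leads to type I. Both types have value $(1+e^{-\theta_1})^{-1}$ under $\pi_\theta$. A root whose two tokens have equal features and lead to the two types therefore satisfies Assumption 1. But the hybrid $(-e_1,e_1)$ gives the types values $0$ and $1$, which violates (2) at the root.

## 4 Learning without Coverage

Proofs for this section are in Appendix B. Both of our algorithms collect rollouts in batches. Discarding $K$ rollouts between batches satisfies Assumption 2, so each batch adds $K$ to the cost.

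Let $x=\sum_h\phi(s_h,a_h)$. The following weights combine batches so as to cancel anything affine in the mean of $x$.

**Lemma 5 (Cancelling Weights).** Let $\xi_1,\dots,\xi_m\in\mathbb R^{d+1}$ satisfy $\|\xi_i\|^2\le2H^2$. Let $C=(c_{ti})$ be the inverse of the lower Cholesky factor of $I+\zeta^{-2}(\langle\xi_i,\xi_j\rangle)_{ij}$. Then row $t$ depends only on $\xi_1,\dots,\xi_t$, and

$$\|C\|_{\rm op}\le1,\qquad\Big\|\sum_{i\le t}c_{ti}\xi_i\Big\|\le\zeta.$$

More than $m/2$ indices $t$ have $c_{tt}\ge1/\sqrt2$.

A *flat* is a set $\{p\in\mathcal P:\psi_p\in E\}$, where $E$ is an $\mathbb F$-subspace of $\mathbb F^d$. Flats are closed under intersection and include $\mathcal P$. The inert atoms of any environment form a flat, since $w(\cdot)\in\mathbb F^d$ by Lemma 1(a). For $\mathcal T\subseteq\mathcal P$, define the trajectory statistic

$$y(\mathcal T,u)=\sum_h\sum_{p\in\mathcal T}n_p(s_h)\phi_p(u).$$

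**Algorithm 1.** Set $\kappa=\epsilon/(200m^4H)$. For $t=1,\dots,m$:

1. Consider the environments $M$ that satisfy Assumption 1 and predict every recorded average to within $\kappa$. Choose such an $M_t$ and a rule $u_t\in\mathcal G$ whose value $v_t=J_{M_t}(u_t)$ is within $\epsilon/8$ of the supremum.
2. Run rule $u_t$ for $n$ rollouts. Record the average reward $\bar R_t$ and the average of $y(\mathcal D,u)$ for every flat $\mathcal D$ and every $u\in\mathcal G$.
3. Return $u_t$ if $\bar R_t\ge v_t-\epsilon/2$.

**Theorem 6 (Realizable Targets Suffice).** For arbitrary features and a suitable $n$, Algorithm 1 returns a rule with value at least $J^*-\epsilon$ with probability at least $1-\delta$. It uses $O(m^{13}H^4\Lambda/\epsilon^2+mK)$ rollouts.

Each failed batch either reveals a new direction of $x$ or exposes an atom that $M_t$ treats as active and later models treat as inert. The second event can occur at most $d$ times.

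## 5 Horizon-Free Learning from Lagged Samplers

This section assumes non-resonant features. Proofs are in Appendices C and D.

### 5.1 Testing Trajectory Residuals

For a hybrid $\pi=(u_1,\dots,u_L)$, let $y_\pi=\sum_h\phi_{s_h}(u_{\lambda(s_h)})$, with level-zero terms equal to $0$. A *claim* is a pair $(\pi,\omega)$ with $\pi\in\mathcal G^L$ and $\omega=(v,w)$, where $v\in[0,1]$ and $\|w\|\le\sqrt d$. Its residual on a trajectory is

$$e(\pi,\omega)=R-v-\langle x-y_\pi,w\rangle. \tag{7}$$

This is the log-linear form of the sequence-regression residual of Song et al. (2026) and Zhang (2026). The true residual

$$M^\pi:=e(\pi,\omega^\pi)=R-J(\pi)-\sum_hA^\pi(s_h,a_h)$$

has mean zero under *any* sampler.

**Lemma 7 (Cross Identity).** For hybrids $\pi=(u_k)$ and $\pi'=(u'_k)$, let $\pi_k^+=(u'_1,\dots,u'_{k-1},u_k,0,\dots,0)$ and $\pi_k^-=(u'_1,\dots,u'_k,0,\dots,0)$. On every trajectory,

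$$e(\pi,\omega^{\pi'})=\langle(1,x),b\rangle+M^{\pi'}+\sum_{k=1}^L\big(M^{\pi_k^+}-M^{\pi_k^-}\big), \tag{8}$$

where $b$ does not depend on the trajectory and $\|b\|\le2L\sqrt{d+1}$.

Suppose batch $i$ runs $\pi_i$. Let $e_i(\pi,\omega)$ be the batch average of (7), and take the weights of Lemma 5 for $\xi_i=(1,\bar x_i)$. Put

$$r_t(\omega)=\sum_{i\le t}c_{ti}\,e_i(\pi_t,\omega).$$

A claim *survives* $t$ batches at tolerance $\alpha$ if

$$\sum_{i\le t}e_i(\pi,\omega)^2\le\alpha^2\qquad\text{and}\qquad\sum_{i\le t}r_i(\omega)^2\le\alpha^2. \tag{9}$$

The first test asks the claim to fit every past batch. The second asks its residuals for past policies to be affine in $x$, as (8) requires of a true vector.

**Lemma 8 (Progress).** Let $\alpha\ge m\zeta$. There is no sequence of $m$ batches in which every $t$ has a claim $(\pi_t,(v_t,w_t))$ that survives $t-1$ batches and satisfies $|\bar R_t-v_t|>4\alpha$.

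### 5.2 The Upper Bound

Let $\eta=1/(m^2L^3)$. Write $[u]_k$ for $k$ copies of $u$, and denote concatenation by juxtaposition.

**Algorithm 2.** Each of Steps 1 and 3 is capped at $m$ batches.

1. *Coarse evaluation*, with $\alpha=\eta/8$. While some $\pi$ has two surviving claims whose values differ by more than $\eta$, run $\pi$ for $n_1$ rollouts. Then let $\widehat J(\pi)$ be the value in any surviving claim for $\pi$.
2. *Screening.* Let $\mathcal V$ be the set of $u\in\mathcal G$ such that $\widehat J([u]_k\sigma)\ge\widehat J([u']_k\sigma)-3\eta$ for all $k$, $u'\in\mathcal G$, and $\sigma\in\mathcal G^{L-k}$.
3. *Optimistic search*, with $\alpha=\epsilon/8$ and a fresh list of batches. Among surviving claims with $\pi=[u]_L$ and $u\in\mathcal V$, choose one with the largest $v$. Run it for $n_2$ rollouts. Return $u$ if $\bar R\ge v-\epsilon/2$, and otherwise repeat.

**Theorem 9 (Horizon-Free Sample Complexity).** Take $n_1=\lceil C_0m^7L^{10}\Lambda\rceil$ and $n_2=\lceil C_0(m/\epsilon^2+m^3L^3)\Lambda\rceil$ for a large absolute constant $C_0$. With probability at least $1-\delta$, Algorithm 2 returns a rule with value at least $J^*-\epsilon$. It uses

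$$O\Big(\Big(\frac{m^2}{\epsilon^2}+m^8L^{10}\Big)\Lambda+mK\Big)=\widetilde O\Big(\frac{d^2}{\epsilon^2}+dK+d^8L^{10}\Big) \tag{10}$$

rollouts, where $L\le d$.

The horizon drops out because the variance of $M^\pi$ grows with the number of levels rather than the number of tokens. Screening then makes the sum in (8) negligible. What remains is the residual of the optimal policy, whose variance is at most $3$.

### 5.3 Matching Lower Bounds

**Theorem 10 (Cost of Accuracy and of Staleness).** Let $H=d$, let tokens be $a\in\{\pm1\}$, let $\mu$ be uniform, and let the feature at position $h$ be $a\,e_h$ before normalization. Suppose a learner uses $N$ rollouts and, in every environment satisfying Assumption 1, returns an $\epsilon$-optimal policy with probability at least $7/8$, where $\epsilon\le1/20$. With $\ell=\log_2(K+1)+3$,

$$N\ge\frac{3d^2}{3200\,\epsilon^2}\qquad\text{and}\qquad N\ge(K+1)\Big(\frac{3d}{4\ell}-2\Big).$$

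Hence (10) is minimax optimal up to logarithms whenever $H\ge d$, $\epsilon\le d^{-8}$, and $\ell\le d/4$. In this range, a lag of up to about $d/\epsilon^2$ rollouts does not change the rate, and a substantially larger lag does.

The second bound uses a combination lock. On that instance, KLPO started at $\mu$ sees only zero rewards with probability at least $1-N2^{-d}$. Its regression coefficient is then zero and it never moves.

## 6 Related Work

**Compatible function approximation.** The condition goes back to Sutton et al. (1999) and Kakade (2001). Global guarantees for natural policy gradient and its regression forms involve distribution-mismatch coefficients (Agarwal et al., 2021; Alfano et al., 2023; Gao et al., 2024). Huang et al. (2026) show that in the one-step case realizable targets are equivalent to rewards that are linear up to a prompt-dependent shift. Optimistic variants explore under linear dynamics or Bellman completeness, using a learned critic (Liu et al., 2023).

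**Linear value realizability.** The closest work is Weisz et al. (2023). They assume linear action values for all memoryless policies, with $d_0$ separate parameters per position, and need $\widetilde O(H^{11}d_0^7/\epsilon^2)$ steps for per-step rewards in $[0,1]$. Two of their ideas precede ours: nonlinearity is confined to states where actions hardly matter, and a failed linearity check reveals a direction that the true parameters avoid. Theorem 3 derives an analogue of the first from in-class policies alone, and the second test in (9) is a form of the second. Unlike us, they tolerate misspecification and need features only at visited states.

Linearity of $Q^*$ alone is not enough for efficient learning (Weisz et al., 2021). Karimi and Tan (2025) prove computational hardness when values are linear for a restricted policy class with its own features. Our global optimism follows Zanette et al. (2020).

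**Horizon and adaptivity.** Jiang and Agarwal (2018) asked whether long horizons are statistically costly when the total reward is bounded. Zhang et al. (2024) give horizon-free bounds for linear MDPs. Theorem 10 adapts Assouad's method and the lock argument for multi-batch learning of Zhang et al. (2022).

**Tools.** Factorization of exponential polynomials is due to Ritt (1927). Our divisibility argument is in the spirit of Darboux's theory of first integrals and of the uniqueness theorem of Sussmann (1992). The weights in Lemma 5 are ridge versions of recursive residuals (Brown et al., 1975). The off-policy decomposition of a return into advantages and transition noise appears in Pan and Schölkopf (2024).

## 7 Conclusion

For log-linear policies, the realizability assumption behind KLPO suffices to learn a globally optimal policy from stale single rollouts. With non-resonant features and small $\epsilon$, the cost is $\widetilde\Theta(d^2/\epsilon^2+dK)$.

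These results are statistical. The algorithms search exponentially large sets and require exact realizability and a known feature map. They use no sampler probabilities, but they assume that the sampler executes greedy rules correctly. We leave open efficient algorithms, approximate realizability, and a horizon-free bound for resonant features.

# Appendix

We use the performance difference identity $V^\rho(s)-V^\pi(s)=\mathbb E_\rho[\sum_hA^\pi(s_h,a_h)\mid s]$, where the sum runs from $s$ onward.

## A Proofs of the Structural Results

**Proof of Lemma 1.** (a) Let $h_k$ be the last position with $U^{(h_k)}=U_k$. By (2), $\langle\gamma,w^\pi\rangle$ is a fixed linear combination of action values at positions $h_k$ and later. These are polynomials in the token probabilities at positions after $h_k$, where every history has level below $k$.

(b) Perturb $u$ lexicographically to a vector $u'$ that orders the finitely many features and atom exponents strictly, as rule $u$ does. Then $\pi_{tu'}$ tends to rule $u$ as $t\to\infty$. Equation (2) passes to the limit, and $w(tu')\to w^u$.

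(c) The map $u\mapsto w^u$ is policy iteration, so $H$ steps give a rule that is optimal at every history. Let $w^*$ be its vector. Rule $w^*$ is greedy for $Q^*$, so it is optimal and has the same vector. ∎

**Widths.** Given an additive map from $\Gamma$ to a totally ordered abelian group, call the image of an exponent its *degree*. The *width* of a nonzero $q\in\mathcal R$ is its largest degree minus its smallest. Since $\mathcal R$ is a domain, top-degree parts multiply, and so do bottom-degree parts. Widths therefore add under products, and a divisor of a nonzero element is no wider than that element.

By "degree modulo $U_k$" we mean the image in $\mathbb R^d/U_k$, ordered by $\prec$. Let $\mathcal R_k$ be the subring with exponents in $U_k$.

**Proof of Lemma 2.** The least exponent of $Z_s^{\le k}$ is $0$, so it is a constant times a product of normalized irreducibles. These have width zero modulo $U_k$, hence level at most $k$. Thus

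$$Z_s^{\le k}=q\prod_{\lambda(p)=k}p^{n_p(s)},\qquad q\in\mathcal R_{k-1}.$$

Taking bottom-degree parts modulo $U_{k-1}$ gives $Z_s^{\le k-1}=q\prod p_-^{n_p(s)}$. Every $Z_s^{\le k}$ is positive, so no factor has a real zero. Divide the two identities and multiply over $k$. Since $Z_s^{\le0}$ is constant, logarithmic differentiation gives the first formula in (6).

Along $\theta=tu'$ as above, $\psi_p\to\phi_p(u)$. This gives the second formula and the statement about inert atoms.

Finally, $\phi_p(u)$ is a difference of two exponents of $p$. So $|\langle\phi_p(u),w\rangle|$ is at most the width of $p$ for the degree $\langle\cdot,w\rangle$. At level $k$ these widths, counted with multiplicity, sum to at most the width of $Z_s^{\le k}$, which is at most $2\|w\|$. ∎

**Proof of Theorem 3.** Let $q^\pi(s,a)$ be $Q^\pi(s,a)$ minus its mean under rule $0$, and let $q(s,\pi)$ denote the mean of $q(s,\cdot)$ under $\pi$. A policy is compatible exactly when $q^\pi=\langle\phi,w^\pi\rangle$. The performance difference identity, with $\rho$ equal to rule $0$, gives

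$$q^\pi=q^0+G[q^\pi(\cdot,\pi)]. \tag{11}$$

For $\pi=\pi_\theta$ we have $q^\pi(s,\pi)=\langle\nabla\log Z_s,w(\theta)\rangle$ and $q^\pi,q^0\in\Phi$. Take any linear functional that vanishes on $\Phi$, and let $c_p$ be its value on $Gn_p$. By (6) and (11),

$$\sum_pc_p\langle\psi_p(\theta),w(\theta)\rangle=0\quad\text{for all }\theta. \tag{12}$$

It suffices to show that $c_p=0$ for every non-inert $p$. Suppose instead that the set $\mathcal B$ of non-inert atoms with $c_p\ne0$ is nonempty. Fix $p\in\mathcal B$ of the highest level $k$.

By Lemma 1(a), some nonzero $g\in\mathcal R_{k-1}$ satisfies $g\langle\gamma,w(\theta)\rangle\in\mathcal R_{k-1}$ for all $\gamma\in U_k$. Hence $\partial q:=g\langle\nabla q,w(\theta)\rangle$ maps $\mathcal R_k$ into itself, and it preserves degrees modulo $U_{k-1}$. For $q\in\mathcal B$, put

$$r_q=q_-\,\partial q-q\,\partial q_-=g\,q\,q_-\langle\psi_q,w\rangle\ne0.$$

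Clearing denominators in (12) gives

$$\sum_{q\in\mathcal B}c_q\,r_q\prod_{q'\in\mathcal B\setminus\{q\}}q'q'_-=0.$$

The prime $p$ divides every term with $q\ne p$, so it divides the remaining term. It divides no other atom. It also divides no $q'_-$, because $q'_-$ has width zero modulo $U_{k-1}$ and $p$ has positive width. Therefore $p$ divides $r_p$.

Every degree of $r_p$ modulo $U_{k-1}$ is a degree of $p$. The lowest degree of $p$ is zero, and the degree-zero part of $r_p$ is $p_-\partial p_--p_-\partial p_-=0$. So $r_p$ is a nonzero multiple of $p$ that is narrower than $p$, a contradiction. ∎

**Proof of Theorem 4.** Let $p$ be a normalized irreducible factor of $Z_s$, and put $k=\lambda(s)$. Any additive map $\Gamma\to\mathbb Q$ that vanishes on the features at $s$ gives $Z_s$, and hence $p$, width zero. So the exponents of $p$ lie in the rational span of those features. By non-resonance they are distinct modulo $U_{k-1}$. Thus $\lambda(p)=k$ and $p_-=1$. Also $Z_s^{\le k-1}$ is constant, so these factors are the only atoms counted at $s$.

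If $p$ is inert, then $\partial p=0$, with $\partial$ defined as above for level $k$. The terms of $p$ have distinct degrees, so each exponent of $p$ is orthogonal to every $w(\theta)$. Hence $\phi_p(u)\perp W$ for all $u$.

For a hybrid $\pi$, define $Tq=G[q(\cdot,\pi)]$. If $q=\langle\phi,w\rangle$ with $w\in W$, then

$$Tq=\sum_p\langle\phi_p(u_{\lambda(p)}),w\rangle\,Gn_p.$$

The inert terms vanish, and the others lie in $\Phi$ by Theorem 3. So $T\Phi\subseteq\Phi$. The values of $Tq$ at one position depend only on $q$ at later positions, so $T^H=0$. Equation (11) now gives $q^\pi=\sum_{j<H}T^jq^0\in\Phi$. ∎

## B Proofs for Arbitrary Features

**Proof of Lemma 5.** Cholesky factors of leading principal submatrices are nested, which gives the first claim. Let $\Xi$ have rows $\xi_i$. Then $CC^\top+\zeta^{-2}(C\Xi)(C\Xi)^\top=I$, which gives both norm bounds and $0<c_{tt}\le1$. By (4),

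$$\prod_tc_{tt}^{-2}=\det(I+\zeta^{-2}\Xi^\top\Xi)\le(1+2mH^2/\zeta^2)^{d+1}<2^{m/2}.$$

So fewer than $m/2$ factors exceed $2$. ∎

**Proof of Theorem 6.**

*Estimation.* We use two standard results.

- A class of sets with VC dimension at most $d$ has $L_1$ covering number at most $e(d+1)(2e/t)^d$ at scale $t\le1$, under any probability measure (Haussler, 1995).
- For functions with range of length $B$ and empirical $L_1$ covering numbers at most $\mathcal N(\cdot)$, some $n$-sample mean errs by more than $t$ with probability at most $8\mathcal N(t/8)e^{-nt^2/(128B^2)}$ (Györfi et al., 2002, Theorem 9.1).

Flats have VC dimension at most $d$, because a shattered set of atoms has $\mathbb F$-linearly independent vectors $\psi_p$. Fix $u$ and one coordinate of $y(\mathcal D,u)$. By (6), it is bounded by $2LH$. The empirical $L_1$ distance between the statistics of two flats is at most the measure of their symmetric difference, for a measure on $\mathcal P$ of mass at most $2LH$.

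Apply the two results at accuracy $\kappa/\sqrt d$, with a union bound over coordinates, $\mathcal G$, and batches. Use Hoeffding's inequality for the rewards. For $n=O(dL^2H^2m\Lambda/\kappa^2)=O(m^{12}H^4\Lambda/\epsilon^2)$, all recorded averages are within $\kappa$ of their means with probability at least $1-\delta$. Assume this event.

The true environment is then always eligible. By Lemma 1(c) and (5), $v_t\ge J^*-2H\zeta-\epsilon/8$. A returned rule therefore has value at least $v_t-\epsilon/2-\kappa\ge J^*-\epsilon$. It remains to rule out that all $m$ batches fail.

*A failed batch gives a signed measure of large total mass.* Let $J_i$, $X_i$, $Y_i(\mathcal T,u)$ be the true means of $R$, $x$, $y(\mathcal T,u)$ under rule $u_i$. By (6), $X_i=Y_i(\mathcal P,u_i)$. Apply Lemma 5 to $\xi_i=(1,X_i)$, and choose a set $I$ of $d+1$ indices with $c_{tt}\ge1/\sqrt2$.

Let $w_t$ be the vector of rule $u_t$ in $M_t$, and let $\mathcal D_t$ be the inert flat of $M_t$. For $t\in I$, define a signed measure on $\mathcal P$ by

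$$\nu_t(\mathcal T)=\sum_{i\le t}c_{ti}\langle Y_i(\mathcal T,u_t),w_t\rangle.$$

By Lemma 2 applied in $M_t$, it vanishes on every atom of $\mathcal D_t$.

Consider $\Delta_i=J_i-v_t-\langle X_i-Y_i(\mathcal P,u_t),w_t\rangle$. Computed in $M_t$, this expression is zero by the performance difference identity. For $i<t$, the recorded statistics have means within $2\kappa$ in $M_t$ and in the true environment, so $|\Delta_i|\le6\sqrt d\kappa$. Since batch $t$ fails, $\Delta_t=J_t-v_t\le-\epsilon/4$.

The same identity in the true environment gives $J_i=\langle\xi_i,\omega^0\rangle$. Hence $J_i-v_t-\langle X_i,w_t\rangle$ is linear in $\xi_i$, with a coefficient of norm at most $2\sqrt{d+1}$. Summing with weights $c_{ti}$ gives

$$|\nu_t(\mathcal P)|\ge\frac{\epsilon}{4\sqrt2}-6\sqrt{md}\,\kappa-2\sqrt{d+1}\,\zeta\ge\frac\epsilon8. \tag{13}$$

*Later models treat that mass as inert.* Let $t'>t$, let $\mathcal E$ be a flat, and put $\mathcal T=\mathcal E\setminus\mathcal D_{t'}$. Define $f(s)=\sum_{p\in\mathcal T}n_p(s)\langle\phi_p(u_t),w_t\rangle$, which is bounded by $2L\sqrt d$.

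By Theorem 3, $Gf$ is linear in $\phi$ in the environment $M_{t'}$. The performance difference identity and (3) then give $\mathbb E_\rho\sum_hf(s_h)=\langle(1,\mathbb E_\rho x),b\rangle$ in $M_{t'}$ for every policy $\rho$, with $\|b\|\le4LH\sqrt{d(d+1)}\le4m^2H$.

The set $\mathcal T$ is the difference of the nested flats $\mathcal E$ and $\mathcal E\cap\mathcal D_{t'}$. So for $i\le t$, the model $M_{t'}$ predicts $Y_i(\mathcal T,u_t)$ within $4\kappa$ and $X_i$ within $2\kappa$. Therefore

$$|\nu_t(\mathcal E\setminus\mathcal D_{t'})|\le\sqrt m\,(4\sqrt d+8m^2H)\kappa+4m^2H\zeta\le16m^3H\kappa<\frac{\epsilon}{8d}. \tag{14}$$

*Rank.* Fix $t\in I$, and intersect the flats $\mathcal D_{t'}$ over $t'\in I$ with $t'>t$. The complement of this intersection is a disjoint union of at most $d$ sets of the form in (14). By (13), the intersection contains an atom $p_t$ with $\nu_t(\{p_t\})\ne0$, and so $p_t\notin\mathcal D_t$.

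Let $w_{M_{t'}}(\theta)$ be the vector field $w(\theta)$ of $M_{t'}$. The matrix $(\langle\psi_{p_t},w_{M_{t'}}\rangle)_{t,t'\in I}$ over $\mathbb F$ is triangular with nonzero diagonal, so it has rank $d+1$. But it factors through $\mathbb F^d$, a contradiction. ∎

## C Proofs for the Horizon-Free Bound

### C.1 The Cross Identity and Progress

**Proof of Lemma 7.** By (7), $e(\pi,\omega^{\pi'})=M^{\pi'}+\langle y_\pi-y_{\pi'},w^{\pi'}\rangle$. By Lemma 1(a), the vectors of $\pi_k^+$, $\pi_k^-$, and $\pi'$ agree as functionals on $U_k$. Since $\phi_s(0)=0$, the level-$k$ part of the last inner product equals

$$\langle y_{\pi_k^+},w^{\pi_k^+}\rangle-\langle y_{\pi_k^-},w^{\pi_k^-}\rangle=M^{\pi_k^+}-M^{\pi_k^-}+\langle(1,x),\omega^{\pi_k^+}-\omega^{\pi_k^-}\rangle.$$

Sum over $k$. ∎

**Proof of Lemma 8.** Batch $t$ runs $\pi_t$, so $x=y_{\pi_t}$ on it and $e_t(\pi_t,\omega_t)=\bar R_t-v_t$. If $c_{tt}\ge1/\sqrt2$, the first test in (9) and Cauchy–Schwarz give

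$$|r_t(\omega_t)|>4\alpha/\sqrt2-\alpha>\sqrt2\,\alpha.$$

Write $r_t(\omega)=\langle z_t,(1,\omega)\rangle$, where $z_t\in\mathbb R^{d+2}$ and $\|z_t\|^2\le6mH^2$. Put $\Sigma_t=\zeta^2I+\sum_{i<t}z_iz_i^\top$. The second test gives $\|(1,\omega_t)\|_{\Sigma_t}^2\le(d+2)\zeta^2+\alpha^2\le2\alpha^2$. Hence $\|z_t\|_{\Sigma_t^{-1}}>1$, and $\det\Sigma_{t+1}>2\det\Sigma_t$.

By Lemma 5 this happens more than $m/2$ times. But (4) gives $\det\Sigma_{m+1}/\det\Sigma_1\le(1+6m^2H^2/\zeta^2)^{d+2}<2^{m/2}$. ∎

### C.2 The Total Advantage at One Level

Extend $V,Q,A,J,w,M$, and concatenation linearly to formal differences of rule sequences. Let $\operatorname{osc}_s(w)=\max_{a,a'}\langle\phi(s,a)-\phi(s,a'),w\rangle$.

**Lemma 11 (Level Budget).** Let $\nu$ be a sequence of $k-1$ rules, or a difference of two such sequences. Let $w^\nu$ be the vector of its completion by zeros. For rules $u,u'$, put $f(s)=\mathbf 1\{\lambda(s)=k\}\langle\phi_s(u)-\phi_s(u'),w^\nu\rangle$.

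(a) Some $\sigma\in\mathcal G^{L-k}$ satisfies, for every policy $\rho$ and history $s$,

$$\mathbb E_\rho\Big[\sum_hf(s_h)\,\Big|\,s\Big]\le V^{\nu u\sigma}(s)-V^{\nu u'\sigma}(s)+2H\zeta.$$

(b) Some $u,u'\in\mathcal G$ and $\sigma\in\mathcal G^{L-k}$ satisfy the same bound with $\mathbf 1\{\lambda(s)=k\}\operatorname{osc}_s(w^\nu)$ in place of $f$, and $6H\zeta$ in place of $2H\zeta$.

*Proof.* For any $\sigma=(\sigma_{k+1},\dots,\sigma_L)$, put $D=V^{\nu u\sigma}-V^{\nu u'\sigma}$ and $b=w^{\nu u\sigma}-w^{\nu u'\sigma}$. Every hybrid satisfies $V^\pi(s)-Q^\pi(s,a)=\langle\phi_s(u_{\lambda(s)})-\phi(s,a),w^\pi\rangle$. Subtracting and using Lemma 1(a) gives

$$D(s)-\mathbb E[D(s')\mid s,a]=f(s)+\mathbf 1\{\lambda(s)>k\}\langle\phi_s(\sigma_{\lambda(s)})-\phi(s,a),b\rangle. \tag{15}$$

The restriction of $b$ to $U_j$ does not depend on $\sigma_j,\dots,\sigma_L$, and $\|b\|\le4\sqrt d$. For $j=k+1,\dots,L$ in turn, choose $\sigma_j\in\mathcal G$ within $\zeta$ of the vector $b$ obtained by setting $\sigma_j,\dots,\sigma_L$ to zero. By (5), the last term of (15) is then at least $-2\zeta$. Since $D=0$ at termination, telescoping proves (a).

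For (b), take $u,u'\in\mathcal G$ within $\zeta$ of $w^\nu$ and $-w^\nu$. By (5), $\operatorname{osc}_s(w^\nu)\le f(s)+4\zeta$ at level $k$. ∎

Apply (b) to the prefixes of a single hybrid $\pi$. Each level contributes at most $1+6H\zeta\le2$, so

$$\mathbb E_\rho\Big[\sum_h|A^\pi(s_h,a_h)|\,\Big|\,s\Big]\le2L\quad\text{for all }\rho,s. \tag{16}$$

### C.3 Concentration

**Lemma 12 (Residual Tails).** Let $\nu$ be a hybrid or a difference of two hybrids, and let $\rho$ be any policy. Let $\tau\ge\mathbb E_\rho[(V^\nu_{\rm end})^2+2\sum_h|A^\nu(s_h,a_h)|]$ be positive, where $V^\nu_{\rm end}$ is $R$ for a hybrid and $0$ for a difference. With probability at least $1-2e^{-\iota}$, the average of $M^\nu$ over $n$ rollouts of $\rho$ satisfies

$$|\bar M^\nu|\le4\sqrt{\tau\iota/n}+17\sqrt L\,\iota/n.$$

*Proof.* Drop the superscript. The residual $M$ is the sum of the martingale differences $V(s_1)-J$ and $V(s_{h+1})-Q(s_h,a_h)$, each bounded by $2$. Since $|V|,|Q|\le1$, the conditional variance after token $h$ is

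$$\mathbb E[V(s_{h+1})^2\mid s_h,a_h]-Q(s_h,a_h)^2\le\mathbb E[V(s_{h+1})^2\mid s_h,a_h]-V(s_h)^2+2|A(s_h,a_h)|.$$

Let $S$ be the sum of all the conditional variances. Telescoping gives $\mathbb ES\le\tau$. Together with (16), it also shows that the part of $S$ from any term onward has conditional mean at most $1+8L\le9L$.

Bound $S^j$ by $j!$ times the sum over time-ordered $j$-tuples, and condition on the last factor repeatedly. This gives $\mathbb ES^j\le j!\,\tau(9L)^{j-1}$. So for $|t|\le t_0=(72L)^{-1/2}$, we have $\mathbb Ee^{4t^2S}\le1+8t^2\tau$.

For such $t$, the inequality $e^z\le1+z+z^2$ on $|z|\le1$ gives $\mathbb Ee^{2tM-4t^2S}\le1$. By Cauchy–Schwarz, $\mathbb Ee^{tM}\le e^{4t^2\tau}$. Apply Chernoff's bound with $t=\min(t_0,\sqrt{\iota/(4n\tau)})$. ∎

### C.4 Screening

Fix $u^\circ\in\mathcal G$ within $\zeta$ of $w^*$. Define the formal difference

$$\nu_{k,u}=[w^*]_k[0]_{L-k}-[w^*]_{k-1}\,u\,[0]_{L-k}.$$

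**Lemma 13 (Screened Rules).** Suppose $|\widehat J-J|\le\eta$ on $\mathcal G^L$. Then $u^\circ\in\mathcal V$. Moreover, $\mathbb E_\rho\sum_h|A^{\nu_{k,u}}(s_h,a_h)|\le6L\eta$ for all $u\in\mathcal V$, $k$, and $\rho$.

*Proof.* By Lemma 1(a), the advantage of $[w^*]_k\sigma$ equals the optimal advantage at levels up to $k$. The performance difference identity and (5) therefore give, for every rule $u$,

$$J([u]_k\sigma)\le J([w^*]_k\sigma)\le J([u^\circ]_k\sigma)+2H\zeta. \tag{17}$$

Since $2H\zeta\le\eta$, this shows $u^\circ\in\mathcal V$.

Let $u\in\mathcal V$ and $\sigma\in\mathcal G^{L-k}$. The screening test with $u'=u^\circ$ gives $J([u]_k\sigma)\ge J([u^\circ]_k\sigma)-5\eta$. The first inequality of (17) holds for any $k$ rules in place of $[u]_k$, by the same argument. Using it at $k$ and at $k-1$,

$$0\le J([w^*]_k\sigma)-J([w^*]_{k-1}u\,\sigma)\le J([w^*]_k\sigma)-J([u]_k\sigma)\le5\eta+2H\zeta. \tag{18}$$

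Put $f(s)=\mathbf 1\{\lambda(s)=k\}\langle\phi_s(w^*)-\phi_s(u),w^*\rangle\ge0$. By (15) with $\sigma=[0]_{L-k}$,

$$|A^{\nu_{k,u}}(s,a)|\le f(s)+\mathbf 1\{\lambda(s)>k\}\operatorname{osc}_s(w^{\nu_{k,u}}).$$

Average Lemma 11 over the prompt. Part (a) and (18) bound $\mathbb E_\rho\sum_hf(s_h)$ by $5\eta+4H\zeta$.

For each level $j>k$, apply part (b) to the first $j-1$ entries of $\nu_{k,u}$. The two values on its right side both lie in $[0,5\eta+2H\zeta]$ by (18), so that level contributes at most $5\eta+8H\zeta$. Since $8H\zeta\le\eta$, the total is at most $6L\eta$. ∎

### C.5 Proof of Theorem 9

By (4), $mH\zeta\le\epsilon\eta/200$. Thus both tolerances exceed $m\zeta$, and $2Lm\zeta\le\epsilon\eta/100$. We apply Lemma 12 to each batch conditionally on the past.

*Coarse evaluation.* By (16), we may take $\tau=5L$ for every hybrid. Take $\iota=mL+\Lambda$ and a union bound over $\mathcal G^L$ and the batches. By the choice of $n_1$, with probability at least $1-\delta/4$,

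$$|\bar M_i^\pi|\le\eta/(48mL)\quad\text{for all }i\text{ and all }\pi\in\mathcal G^L.$$

Every true claim $(\pi',\omega^{\pi'})$ then passes the first test in (9). For the second, all hybrids in (8) lie in $\mathcal G^L$, so Lemma 5 gives

$$|r_t(\omega^{\pi'})|\le2L\sqrt{d+1}\,\zeta+\sqrt m\,(2L+1)\frac{\eta}{48mL}.$$

The Euclidean norm over $t\le m$ is at most $2Lm\zeta+\eta/16\le\eta/8$. So all true claims survive.

In each batch, one of the two conflicting claims misses $\bar R_t$ by more than $\eta/2=4\alpha$. By Lemma 8, the loop ends in fewer than $m$ batches. At that point $|\widehat J-J|\le\eta$, so Lemma 13 applies.

*Optimistic search.* Let $M^*$ and $\omega^*=(J^*,w^*)$ belong to the optimal rule. Its advantages are nonpositive, so $\mathbb E_\rho\sum_h|A^*|=J^*-J(\rho)\le1$ and we may take $\tau=3$. For $\nu_{k,u}$ with $u\in\mathcal V$, Lemma 13 allows $\tau=12L\eta=12/(mL)^2$.

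Use $\iota=\Lambda$ for $M^*$, use $\iota=m+\log L+\Lambda$ for the differences, and use Hoeffding's inequality for the rewards. With probability at least $1-3\delta/4$, for all $i$, $k$, and $u\in\mathcal V$,

$$|\bar M_i^*|\le\frac{\epsilon}{24\sqrt m},\qquad|\bar M_i^{\nu_{k,u}}|\le\frac{\epsilon}{24mL},\qquad|\bar R_i-J(u_i)|\le\frac\epsilon2. \tag{19}$$

These bounds require a batch size of order $(m/\epsilon^2+m^2L^{3/2}/\epsilon)\Lambda$. The choice of $n_2$ suffices because $m^2L^{3/2}/\epsilon\le m/\epsilon^2+m^3L^3$.

We check that the claim $([u^\circ]_L,\omega^*)$ survives. By (5), its residual differs from $M^*$ by at most $2H\zeta$. So its first test has norm at most $\epsilon/24+2H\zeta\sqrt m\le\epsilon/8$.

For the second test, (8) with $\pi'=[w^*]_L$ gives

$$r_t(\omega^*)=(C\bar M^*)_t+\Big\langle\sum_{i\le t}c_{ti}\xi_i,\,b_t\Big\rangle-\sum_{i\le t}c_{ti}\sum_k\bar M_i^{\nu_{k,u_t}}.$$

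By Lemma 5 and (19), the Euclidean norms over $t$ of these three terms are at most $\epsilon/24$, $2Lm\zeta$, and $\epsilon/24$. Their sum is below $\epsilon/8$.

Hence every selected claim has $v_t\ge J^*$. A batch that does not return has $|\bar R_t-v_t|>4\alpha$, so by Lemma 8 the algorithm returns within $m$ batches. The returned rule satisfies

$$J(u_t)\ge\bar R_t-\epsilon/2\ge v_t-\epsilon\ge J^*-\epsilon.$$

The total number of rollouts is at most $m(n_1+n_2+2K)$. ∎

## D Proof of the Lower Bounds

In both families below, $\sigma$ is uniform on $\{\pm1\}^d$. Under $\pi_\theta$ the token probabilities depend only on the position. The difference between the two action values then depends only on the position as well, so Assumption 1 holds.

*Accuracy.* Every episode has $d$ tokens. The reward is Bernoulli with mean $\frac12+\Delta\sum_h\sigma_ha_h\in[\frac14,\frac34]$, where $\Delta=5\epsilon/d$. Flipping one sign changes the mean by $2\Delta$, so the KL divergence between the two laws of the data is at most $64N\Delta^2/3$.

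Suppose $N\le3/(128\Delta^2)$. By Pinsker's inequality, the total variation distance is at most $1/2$. A string drawn from the returned policy therefore errs in each coordinate with probability at least $1/4$. The expected loss is at least $\Delta d/2=5\epsilon/2$.

The success guarantee bounds the expected loss by $\epsilon+2\Delta d/8=9\epsilon/4$, a contradiction. So $N>3/(128\Delta^2)=3d^2/(3200\epsilon^2)$.

*Staleness.* At position $h$, any token other than $\sigma_h$ ends the episode with reward $0$. Passing position $d$ gives reward $1$.

Split the rollouts into $r=\lceil N/(K+1)\rceil$ consecutive blocks of size at most $K+1$. Treat one draw from the returned policy as block $r+1$. Fix the learner's randomness, including its token draws. By Assumption 2, each block is then a set of strings determined by the earlier blocks.

After block $j$, reveal the shortest prefix of $\sigma$ that no string so far matches, or all of $\sigma$ if some string equals it. Let $D_j$ be its length, with $D_0=0$. This prefix determines all observations so far, and the remaining signs are uniform given it.

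A union bound gives $\Pr(D_{j+1}-D_j>i)\le(K+1)2^{-i}$. Summing $\min(1,(K+1)2^{-i})$ over $i\ge0$ gives $\mathbb E[D_{j+1}-D_j]\le\ell$.

The final string equals $\sigma$ with probability at least $\frac78\cdot\frac{19}{20}>\frac34$, and in that case $D_{r+1}=d$. Hence $(r+1)\ell\ge3d/4$. Since $r\le N/(K+1)+1$, the second bound of Theorem 10 follows. ∎
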